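# Optimal Kernels and Sharp Minimax Thresholds for Estimating the Number of Components of Non-parametric Multivariate Finite Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the number $M$ of components in a non-parametric mixture of $K\ge2$ conditionally independent real variables. We assume that $K$ is fixed, the marginals are continuous, the mixing weights are bounded below, and the usual linear independence condition holds. Suppose in addition that every pair of variables has a copula density in a cosine Sobolev ball of order $s\ge1$ and radius $L$, and has $M$-th canonical correlation at least $\rho$. We show that, as $\rho\to0$, the problem has a phase transition at the sample size
$$N^*=\frac{(4s+1)^{1+1/(2s)}}{(4s+2)\,\pi\,(K-1)}\;L^{1/s}\rho^{-2-1/s}.$$
With $(1-\epsilon)N^*$ observations, no estimator of $M$ is uniformly consistent. With $(1+\epsilon)N^*$ observations, a spectral thresholding rule applied to the ranks is uniformly consistent, and we give its kernel, bandwidth and threshold in closed form. A second rule, which has no tuning parameters, reaches the same boundary for all $s\ge1$ and $L>0$. For these classes, this answers the question of Kwon and Mbakop on the optimal choice of kernel and bandwidth.

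## 1. Introduction

In most applications of finite mixtures, the number of latent types has to be determined before anything else can be estimated. This paper finds the worst-case number of observations needed for that task over smoothness classes, and constructs estimators that need no more.

The analyst observes $N$ independent copies of $X=(X^1,\dots,X^K)\in\mathbb R^K$. The coordinates are independent given a latent variable $\Theta\in\{1,\dots,M\}$, so that
$$F(x_1,\dots,x_K)=\sum_{m=1}^M\alpha_m\prod_{l=1}^K F^l_m(x_l),\qquad \alpha_m=P(\Theta=m).\tag{1.1}$$
No parametric form is assumed for the $F_m^l$. Identification of this model was studied by Hall and Zhou (2003) and Allman, Matias and Rhodes (2009). Kasahara and Shimotsu (2014) showed that, under linear independence, $M$ is the rank of a suitably chosen contingency table.

Our starting point is Kwon and Mbakop (2021). They express $M$ as the rank of an integral operator, and estimate it consistently by thresholding the singular values of a kernel estimate of that operator. Related spectral rules appear in Sgouritsa et al. (2013) and, for hidden Markov models, in Lehéricy (2019). Kwon and Mbakop find that the performance of their rule depends strongly on the bandwidth. They leave open how to threshold in operator norm, and how to choose the kernel and bandwidth optimally. A more basic question is whether any such rule can compete with the best possible estimator.

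We answer these questions in the minimax sense, for fixed $K$, continuous marginals, weights bounded below and linearly independent components.

First, for a large class of band-limited kernels applied to the ranks, we give a distribution-free threshold that cannot be lowered by any fixed factor. We also determine which components the resulting rule counts, provided the kernel does not nearly annihilate a direction of the signal (Theorem 3.1).

Secondly, we construct one estimator without tuning parameters. For each fixed kernel shape and a wide range of bandwidths, it is uniformly consistent when an explicit index of signal strength exceeds a constant greater than one. If that constant is less than one, no estimator is uniformly consistent (Theorem 3.2).

Thirdly, we solve the problem for the Sobolev classes of the abstract (Theorem 3.3). The optimal kernel and bandwidth are given by
$$\widehat{\mathcal K}_s(t)=\left(\frac{1-|t|^{2s}}{1-\frac{4s+1}{8s+1}|t|^{2s}}\right)^{1/2}\mathbf 1\{|t|<1\},\qquad h^*=\big[(4s+2)\pi(K-1)L^2N\big]^{-1/(2s+1)},\tag{1.2}$$
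where the hat denotes the Fourier transform. The critical canonical correlation is
$$\rho^*=\sqrt{4s+1}\,L\,(h^*)^s,\tag{1.3}$$
which is of order $N^{-s/(2s+1)}$. By comparison, the rule that Kwon and Mbakop prove consistent, with a Gaussian kernel and any bounded deterministic bandwidth, needs a correlation of order at least $N^{-s/(2s+2)}$ (Proposition 2.3).

Our arguments draw on several lines of work.

- The weights $(1-|t|^{2s})_+$ underlying (1.2) are those of Ermakov (1990), whose theorem is the testing counterpart of Pinsker (1980). In that problem the error varies continuously with the signal strength, and adaptation has a price (Spokoiny, 1996; Ji and Nussbaum, 2012). Here there is a threshold, and adaptation is free.
- The exponent $s/(2s+1)$ is familiar from low-rank density estimation (Chhor, Klopp and Tsybakov, 2024).
- The threshold is of the type found by Baik, Ben Arous and Péché (2005). The closest result we know is due to Zhang and Mondelli (2024), for a rank-one signal drawn from a known prior in Gaussian noise with known separable covariance. They obtain the weak recovery threshold, and precondition the data by a fractional-linear map of the same form as (3.1) below. See also Mergny, Ko and Krzakala (2024). In our problem there is no prior, the rank is unknown, and the noise covariance depends on the unknown mixture.
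- The upper bounds use the matrix concentration theory of Bandeira, Boedihardjo and van Handel (2023) and Brailovskaya and van Handel (2024). The lower bound uses the sub-Gaussian second moment method of Perry et al. (2018).

Section 2 describes the model and its relation to the approach of Kwon and Mbakop. Section 3 contains the estimators and the main results, and Section 4 concludes. Proofs are in Section 5.

**Notation.** We write $L^2=L^2[0,1]$, with orthonormal basis $\varphi_0=1$ and $\varphi_j(x)=\sqrt2\cos(\pi jx)$, $j\ge1$. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are listed in decreasing order. The symbol $\|\cdot\|$ denotes a Hilbert space norm or an operator norm, and $\preceq$ is the order of quadratic forms. A sequence $(w_j)$ is identified with the operator $\varphi_j\mapsto w_j\varphi_j$, which acts coordinatewise on $(L^2)^K$.

## 2. Model and identification

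Fix $K\ge2$ and $\alpha\in(0,1/2]$. None of our estimators uses $\alpha$.

**Assumption 2.1.** The distribution of $X$ has continuous marginals and satisfies (1.1) with every $\alpha_m\ge\alpha$. For at least two indices $l$, the distributions $F^l_1,\dots,F^l_M$ are linearly independent.

Let $\mathcal P$ be the set of such distributions. Let $F^l$ be the marginal distribution function of $X^l$, so that $U^l=F^l(X^l)$ is uniform on $[0,1]$. Given $\Theta=m$, the variable $U^l$ then has a density $g_m^l$, and $\sum_m\alpha_mg^l_m=1$. Hence $g_m^l\le1/\alpha$. It follows that the copula density $\sum_m\alpha_mg^l_m(x)g^{l'}_m(x')$ of each pair is also at most $1/\alpha$.

### 2.1. The $K=2$ case

For $l\ne l'$, define the operator $T^{ll'}$ on $L^2$ by
$$\langle f,T^{ll'}g\rangle=\mathbb E\, f(U^l)g(U^{l'}).$$
Its integral kernel is the copula density. Its singular values are the canonical correlations of the pair, where we count the trivial one, $\sigma_1=1$. When $K=2$, Assumption 2.1 gives $\operatorname{rank}T^{12}=M$, and $\sigma_M(T^{12})$ measures how strongly the last component is identified.

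### 2.2. The general case ($K\ge2$)

To use all pairs at once, let $\mathbf T$ be the self-adjoint operator on $(L^2)^K$ with off-diagonal blocks $T^{ll'}$ and zero diagonal blocks. When $K=2$, its positive eigenvalues are the nonzero singular values of $T^{12}$.

**Proposition 2.1.** *For $P\in\mathcal P$, we have $-I\preceq\mathbf T\preceq(K-1)I$ and $\operatorname{rank}\mathbf T\le KM$. Moreover, $\mathbf T$ has exactly $M$ positive eigenvalues.*

The next result quantifies the gain from pooling.

**Proposition 2.2.** *For $P\in\mathcal P$ and any bounded self-adjoint operator $W$ on $L^2$,*
$$\lambda_M(W\mathbf TW)\ge(K-1)\min_{l\ne l'}\sigma_M(WT^{ll'}W).$$

For $s\ge1$ and $L,\rho>0$, let $\mathcal S(s,L,\rho)$ be the set of $P\in\mathcal P$ such that, for all $l\ne l'$,
$$\sigma_M(T^{ll'})\ge\rho,\qquad\sum_{j,j'\ge0}(\pi j)^{2s}\langle\varphi_j,T^{ll'}\varphi_{j'}\rangle^2\le L^2.\tag{2.1}$$
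Here $M=M(P)$ varies over the class. For $s=1$, the second condition says that each first partial derivative of the copula density has $L^2$ norm at most $L$. For larger $s$ it is the usual cosine ellipsoid, which includes reflecting boundary conditions. No smoothness is required of the marginals.

### 2.3. Connection to the approach of Kwon and Mbakop

Let $K=2$. Kwon and Mbakop use the average $\hat T_h$ of the rank-one operators $T_{h,X_i}=\mathcal K_h(X^2_i-\cdot)\otimes\mathcal K_h(X_i^1-\cdot)$, where $\mathcal K_h$ is a kernel with bandwidth $h$. The estimator in their Theorem 3.1 counts the indices $j$ for which $(\sum_{i\ge j}\sigma_i(\hat T_h)^2)^{1/2}\ge\hat\tau$. For every value of their confidence parameter, their threshold satisfies
$$\hat\tau^2\ge\frac{\log4}{N}\cdot\frac1{N(N-1)}\sum_{i\ne i'}\|T_{h,X_i}-T_{h,X_{i'}}\|_{HS}^2.\tag{2.2}$$
It thus bounds the noise in Hilbert–Schmidt norm, which is much larger than its operator norm when $h$ is small. Tuning $h$ does not repair this loss.

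**Proposition 2.3.** *Let $K=2$, $s\ge1$, $L>0$ and $0<\rho_N=o(N^{-s/(2s+2)})$. There are two-component mixtures $P_N\in\mathcal S(s,L,\rho_N)$ with the following property. With the Gaussian kernel and any bounded deterministic sequence of bandwidths, the estimator just described is at most one with probability at least $1/2-o(1)$.*

We keep the idea of counting large spectral values, but change the scale of the data, the threshold and the kernel.

## 3. Estimation

Let $\hat U^l_i$ be the rank of $X_i^l$ among $X^l_1,\dots,X^l_N$, divided by $N$. Given $k$, let $\hat{\mathbf T}$ be the symmetric $Kk\times Kk$ matrix with zero diagonal blocks and off-diagonal blocks
$$\hat T^{ll'}_{jj'}=\frac1N\sum_{i=1}^N\varphi_j(\hat U^l_i)\varphi_{j'}(\hat U^{l'}_i),\qquad0\le j,j'<k.$$

A *profile* is a sequence $1=w_0\ge w_1\ge\dots\ge w_{k-1}>0$, extended by zeros. It is *admissible* if
$$e^{\sqrt{\log N}}\le k\le N^{3/8},\qquad\|w\|_2^2\ge k/\log N.$$
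With a profile we associate a filter $\kappa$ and a threshold $\tau_w$:
$$\theta=\frac{\|w\|_1}{\|w\|_2^2},\qquad\kappa_j^2=\frac{(1+\theta)w_j}{1+\theta w_j},\qquad\tau_w=(1+\theta)\|w\|_2\sqrt{\frac{K-1}N}.\tag{3.1}$$
Putting $\eta=(\log N)^{-2}$, we define
$$\widehat M_w=\#\{j:\lambda_j(\kappa\hat{\mathbf T}\kappa)>(1+\eta)\tau_w\}.\tag{3.2}$$
This is a kernel method. Smoothing with a symmetric kernel $\mathcal K_h$, with reflection at $0$ and $1$, multiplies $\varphi_j$ by $\widehat{\mathcal K}(\pi jh)$. So if $\kappa_j=\widehat{\mathcal K}(\pi jh)$, the blocks of $\kappa\hat{\mathbf T}\kappa$ represent kernel estimates of the copula densities.

Two population quantities govern the estimator:
$$\Lambda_j(P,w)=\sqrt{\frac N{K-1}}\;\frac{\lambda_j(w^{1/2}\mathbf Tw^{1/2})}{\|w\|_2},\qquad\nu(P,w)=\min_{f\in\operatorname{range}\mathbf T,\ \|f\|=1}\langle f,wf\rangle.$$
The first is a signal-to-noise ratio. The second is the smallest fraction of a signal direction that the profile retains.

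**Theorem 3.1.**

*(a) For all large $N$, all $P\in\mathcal P$ and all admissible $w$, we have $P(\widehat M_w>M)\le N^{-5}$.*

*(b) Let $0<\epsilon<1$. Uniformly over $P\in\mathcal P$ and admissible $w$ with $\nu(P,w)\ge1/\log N$, with probability tending to one,*
$$\#\{j:\Lambda_j(P,w)\ge1+\epsilon\}\le\widehat M_w\le\#\{j:\Lambda_j(P,w)>1-\epsilon\}.$$

*(c) If $P\in\mathcal P$ has $M=1$, then $\lambda_2(\kappa\hat{\mathbf T}\kappa)/\tau_w\to1$ in probability along any sequence of admissible profiles.*

*Parts (a) and (b) remain true if $\eta$ in (3.2) is replaced by any number in $[\eta/2,2\eta]$.*

**Remark 3.1.** By (a), one threshold is valid for all mixtures in $\mathcal P$. By (c), lowering it by a fixed factor makes the rule inconsistent.

**Remark 3.2.** The data are filtered by $\kappa$, but the outcome is decided by $w$. Near the edge of the spectrum, the noise amplifies frequency $j$ by the factor $1+\theta w_j$ (Lemma 5.4). The filter (3.1) is chosen so that $\kappa_j^2(1+\theta w_j)$ is proportional to $w_j$.

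### 3.1. A data-driven kernel

Let $n_0=\lfloor\log N\rfloor$. Let $\mathcal W_N$ be the set of profiles that consist of at most $n_0$ blocks of a common length $b$, where $e^{\sqrt{\log N}}\le b\le N^{3/8}/n_0$, and that are constant on each block with values in $\{1/n_0,2/n_0,\dots,1\}$. These profiles are admissible, and there are at most $4^{n_0}N^{3/8}\le N^2$ of them. Define
$$\widehat M=\max_{w\in\mathcal W_N}\widehat M_w.$$
This estimator depends only on the ranks and can be computed in polynomial time.

Call $\omega:[0,\infty)\to[0,1]$ a *shape* if it is nonincreasing, has bounded support, and satisfies $\omega(0)=\omega(0+)=1$. A shape and bandwidths $h=h_N$ with
$$N^{-0.37}\le h\le e^{-2\sqrt{\log N}}\tag{3.3}$$
generate profiles $w_j=\omega(\pi jh)$, which are admissible for large $N$.

We say that classes $\mathcal C_N\subset\mathcal P$ are *unresolvable at $r$* if there is a fixed $P_0$ with $r-1$ components, lying in $\mathcal C_N$ for all large $N$, such that
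$$\liminf_{N\to\infty}\ \inf_{\widetilde M}\ \max\Big\{P_0(\widetilde M\ne r-1),\ \sup_{P\in\mathcal C_N:\,M(P)=r}P(\widetilde M\ne r)\Big\}>0.$$
The infimum is over all estimators, including those that are told $P_0$ and $\mathcal C_N$.

**Theorem 3.2.** *The estimator $\widehat M$ is consistent at every $P\in\mathcal P$, and $\sup_{P\in\mathcal P}P(\widehat M>M)\le N^{-3}$ for large $N$. Further, let $w$ be generated by a fixed shape and bandwidths satisfying (3.3), and put*
$$\mathcal P_N(c)=\{P\in\mathcal P:\Lambda_M(P,w)\ge c,\ \nu(P,w)\ge1/\log N\}.$$

*(a) If $c>1$, then $\sup_{P\in\mathcal P_N(c)}P(\widehat M\ne M)\to0$.*

*(b) If $0<c<1$, then $\mathcal P_N(c)$ is unresolvable at every integer $r\in[2,1/\alpha]$.*

### 3.2. The optimal kernel and bandwidth

Let $\widehat M_{s,L}$ be the rule (3.2) with filter $\widehat{\mathcal K}_s(\pi jh^*)$, as in (1.2), and with $\tau_w$ replaced by
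$$\tau^*=(8s+1)\sqrt{\frac{K-1}{(4s+1)(4s+2)\,\pi Nh^*}}.$$
Let $\omega_s(t)=(1-t^{2s})_+$, and recall $\rho^*$ from (1.3).

**Theorem 3.3.** *Fix $s\ge1$ and $L>0$.*

*(a) If $c>1$, then both $\widehat M_{s,L}$ and $\widehat M$ equal $M$ with probability tending to one, uniformly over $\mathcal S(s,L,c\rho^*)$.*

*(b) If $0<c<1$, then $\mathcal S(s,L,c\rho^*)$ is unresolvable at every integer $r\in[2,1/\alpha]$.*

*(c) Let $w_j=\omega(\pi jh^*)$ for a shape $\omega$ that differs from $\omega_s$ on a set of positive measure. Then there are $c>1$ and $P_N\in\mathcal S(s,L,c\rho^*)$ such that $P_N(\widehat M_w<M)\to1$.*

**Remark 3.3.** Solving $\rho=\rho^*$ for $N$ gives the sample size $N^*$ of the abstract. In these classes, observing $K$ variables in place of two divides the critical sample size by exactly $K-1$. Part (b) covers estimators that use the full joint distribution, so interactions of higher order cannot improve the boundary.

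**Remark 3.4.** A constant multiple of the bandwidth can be absorbed into the shape. Part (c) therefore shows that (1.2) is the only optimal choice among the rules (3.2) with a fixed shape and a bandwidth proportional to $h^*$.

## 4. Conclusion

Over the classes considered here, counting the large eigenvalues of a kernel estimate is asymptotically as good as any method for estimating the number of mixture components. The optimal kernel is explicit, and choosing the kernel from the data does not move the boundary.

The results have limits. They are asymptotic, and we have not studied finite-sample performance. Optimality is in the minimax sense, so a better procedure may exist near a particular mixture. Below the boundary we show that the error stays away from zero, but we do not find its limit. Vector-valued variables, smoothness that differs across variables, and the range $s<1$ remain open.

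## 5. Proofs

The letter $C$ denotes constants that do not depend on $N$. We repeatedly use Ostrowski's theorem: for a symmetric matrix $A$ and a square matrix $O$, we have $\lambda_j(OAO^\top)=t_j\lambda_j(A)$, where $t_j$ lies between the extreme eigenvalues of $OO^\top$.

**Proof of Proposition 2.1.** We have $\langle f,(I+\mathbf T)f\rangle=\mathbb E(\sum_lf_l(U^l))^2\in[0,K\|f\|^2]$. Define $G_l:\mathbb R^M\to L^2$ by $G_le_m=\sqrt{\alpha_m}\,g^l_m$, and stack these maps into $G$. Then $T^{ll'}=G_lG_{l'}^*$, so
$$\mathbf T=GG^*-\operatorname{diag}(G_lG_l^*).\tag{5.1}$$
The range of $\mathbf T$ lies in $\bigoplus_l\operatorname{range}G_l$, which gives the rank bound. Since $\mathbf T\preceq GG^*$, there are at most $M$ positive eigenvalues. For the two indices in Assumption 2.1, the operator $G_lG_{l'}^*$ has rank $M$. The compression of $\mathbf T$ to these two coordinates therefore has $M$ positive eigenvalues, and so $\mathbf T$ has at least $M$. ∎

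**Proof of Proposition 2.2.** Replace $G_l$ by $WG_l$ in (5.1). Let $b$ be the minimum in the statement; we may assume $b>0$. Put $Q_l=G_l^*G_l$, $\lambda=(K-1)b$ and $f(x)=x/(\lambda+x)$. The inequality $\sigma_M(G_lG_{l'}^*)\ge b$ means that $Q_{l'}\succeq b^2Q_l^{-1}$. For $x>0$, the Cauchy–Schwarz inequality gives
$$f(bx)+f(b/x)=\frac{x^2}{x^2+(K-1)x}+\frac1{(K-1)x+1}\ge\frac{(x+1)^2}{(x+1)^2+2(K-2)x}\ge\frac2K.$$
Since $f$ is operator monotone, $f(Q_l)+f(Q_{l'})\succeq(2/K)I$. Summing over pairs yields $\Phi:=\sum_lf(Q_l)\succeq I$.

For $v\in\mathbb R^M$, set $x_l=(\lambda+G_lG_l^*)^{-1}G_lv$. Then $G^*x=\Phi v$, and
$$\langle x,(W\mathbf TW-\lambda)x\rangle=v^\top(\Phi^2-\Phi)v\ge0.$$
These vectors $x$ form a space of dimension $M$, which proves the claim. ∎

**Proof of Proposition 2.3.** Write $\rho=\rho_N$ and $k=\lfloor(L/\rho)^{1/s}/\pi\rfloor$. Let $P_N$ have density $1+\rho\varphi_k(x_1)\varphi_k(x_2)$ on the unit square. It is the equal mixture of the two product densities with factors $1\pm\sqrt\rho\,\varphi_k$, and it lies in $\mathcal S(s,L,\rho)$ for large $N$.

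Extend $\varphi_k$ by zero. Its Fourier transform is $O(1/k)$ on $[-\pi k/2,\pi k/2]$. By Plancherel's identity,
$$\|\mathcal K_h*\varphi_k\|^2\le C/(hk^2)+e^{-(\pi kh/2)^2}\le C/(hk).$$
So $T_h=\mathbb E\hat T_h$ has rank two and $\sigma_2(T_h)\le C\rho/(hk)=o(1/(h\sqrt N))$.

Let $X'$ be an independent copy of $X$. Because $h$ is bounded,
$$V:=\mathbb E\|T_{h,X}-T_h\|^2_{HS}=\|\mathcal K_h\|^4\,\mathbb E\big[1-e^{-|X-X'|^2/(4h^2)}\big]\asymp h^{-2}.$$
The U-statistic in (2.2) has mean $2V$ and a kernel bounded by $Ch^{-2}$. Hence $\hat\tau^2\ge(2\log4-o_P(1))V/N$.

By Markov's inequality, $\|\hat T_h-T_h\|_{HS}^2\le2V/N$ with probability at least $1/2$. On this event the Hoffman–Wielandt inequality gives
$$\Big(\sum_{i\ge2}\sigma_i(\hat T_h)^2\Big)^{1/2}\le\sigma_2(T_h)+\sqrt{2V/N}=(\sqrt2+o(1))\sqrt{V/N}.$$
The result follows because $2<2\log4$. ∎

### Preliminaries for Theorem 3.1

Fix $P\in\mathcal P$ and an admissible $w$ of length $k$. In this subsection all bounds are uniform in $P$ and $w$, and $N$ is large. We write $\varepsilon_N$ for any deterministic sequence that tends to zero faster than every power of $1/\log N$. Examples are $k^{-c}$ and $N^{-c}$ for $c>0$. Admissibility implies $1\le\theta\le\sqrt{\log N}$.

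Let $J:\mathbb R^{Kk}\to(L^2)^K$ be the isometric embedding given by the first $k$ cosines, and let $\mathbf T_k=J^*\mathbf TJ$. Let $\tilde{\mathbf T}$ be defined like $\hat{\mathbf T}$, but with the true $U^l_i$. The first lemma shows that passing to ranks slightly deforms the signal and leaves the noise essentially unchanged.

**Lemma 5.1.** *With probability at least $1-N^{-6}$, there is a linear map $E:\mathbb R^{Kk}\to(L^2)^K$ with $\|E\|\le N^{-1/10}$ and*
$$\big\|\hat{\mathbf T}-(J+E)^*\mathbf T(J+E)-(\tilde{\mathbf T}-\mathbf T_k)\big\|\le N^{-1/100}\sqrt{k/N}.$$

*Proof.* Divide $[0,1]$ into $n=\lceil N^{3/5}\rceil$ equal cells. For a given variable $U^l$, let $\psi$ be its empirical distribution function and $\Delta(x)=\psi(x)-x$. Let $\mathbb E_N$ denote the sample mean and $\|\cdot\|_N$ the empirical $L^2$ norm. With probability at least $1-N^{-6}$, the following hold for all variables and all pairs.

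1. $\|\Delta\|_\infty\le\log N/\sqrt N$, and each cell contains at most $2N/n$ observations.
2. The oscillation of $\Delta$ on each cell is at most $C\log N/\sqrt{Nn}$.
3. $|(\mathbb E_N-\mathbb E)f_1(U^l)f_2(U^{l'})|\le\log N\sqrt{n/N}\,\|f_1\|\|f_2\|$ whenever each of $f_1,f_2$ is either in the span of the first $k$ cosines or constant on the cells.

Items 1 and 2 follow from Bernstein's inequality for the cell counts and the Dvoretzky–Kiefer–Wolfowitz inequality, applied globally and within each cell. Item 3 follows from the matrix Bernstein inequality (Tropp, 2012). Indeed, both orthonormal feature vectors have squared length at most $2n$, so the matrix variance and the size of each summand are at most $Cn/N$.

Let $g$ be a unit vector in the span of the first $k$ cosines. On the cell with left endpoint $x_0$, define $Eg=g(\psi(x_0))-g(x_0)$. This defines $E$ on each coordinate. Put $r_g=g\circ\psi-g-Eg$.

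For a trigonometric polynomial $f$ of degree less than $k$, let $f^\sharp(x)=\sup_{|x'-x|\le2/k}|f(x')|$. The inequality $\sup_If^2\le2|I|^{-1}\int_If^2+2|I|\int_If'^2$ gives $\|g^\sharp\|\le C$, $\|(g')^\sharp\|\le Ck$ and $\|(g'')^\sharp\|\le Ck^2$. With $\Delta_0=\Delta(x_0)$, we have on the cell
$$r_g(x)=\big[g(x+\Delta(x))-g(x+\Delta_0)\big]+\big[g(x+\Delta_0)-g(x)-g(x_0+\Delta_0)+g(x_0)\big].$$
Since $\|\Delta\|_\infty+1/n\le1/k$, the supremum of $|r_g|$ over the cell is at most
$$\frac{C\log N}{\sqrt{Nn}}(g')^\sharp(x)+\frac{\log N}{n\sqrt N}(g'')^\sharp(x)$$
for every $x$ in the cell. The bound on the cell counts now yields
$$\|r_g\|_N\le C\log N\sqrt{k/N}\,\big(\sqrt{k/n}+k^{3/2}/n\big).$$
In the same way, $\|g\|_N\le C$ and $\|Eg\|+\|Eg\|_N\le Ck\log N/\sqrt N$.

Take two such functions $g_1,g_2$, attached to different variables. Up to an error $C(\|r_{g_1}\|_N+\|r_{g_2}\|_N)$, the bilinear form of $\hat{\mathbf T}$ equals $\mathbb E_N(g_1+Eg_1)(g_2+Eg_2)$, which is
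$$\mathbb E(g_1+Eg_1)(g_2+Eg_2)+(\mathbb E_N-\mathbb E)g_1g_2+(\mathbb E_N-\mathbb E)(g_1Eg_2+g_2Eg_1+Eg_1Eg_2).$$
Here $\mathbb E$ integrates over a new observation, with the map $E$ held fixed. By item 3, the last term is at most $C(\log N)^2\sqrt{k/N}\sqrt{kn/N}$. Since $k\le N^{3/8}$, each of $\sqrt{k/n}$, $k^{3/2}/n$ and $\sqrt{kn/N}$ is $O(N^{-1/80})$. ∎

We next state the random matrix results that we use. Let $H=H_0+Z$ be a real symmetric $d\times d$ matrix, where $H_0$ is deterministic and $Z$ is a sum of independent centred symmetric matrices of norm at most $R$. Put $S(\Gamma)=\mathbb E[Z\Gamma Z]$ and $\sigma^2=\|S(I)\|$. Let $v^2$ be the norm of the covariance matrix of the entries of $Z$.

Write the Gaussian matrix with this covariance as $\sum_ig_iA_i$, with independent standard normal $g_i$. Then $S(\Gamma)=\sum_iA_i\Gamma A_i$. The *free model* of $H$ is
$$H_{\rm free}=H_0\otimes1+\sum_iA_i\otimes(\ell_i+\ell_i^*).$$
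Here the $\ell_i$ are the left creation operators on the full Fock space, with vacuum $\Omega$, and $\ell_i^*\ell_j=\delta_{ij}$. Let $\mathcal G(z)$ be the $d\times d$ compression of $(z-H_{\rm free})^{-1}$ to the vacuum.

**Fact A.** For $t\ge0$, with probability at least $1-2de^{-t}$,
$$|\lambda_1(H)-\lambda_{\max}(H_{\rm free})|\le C\big\{(v\sigma)^{1/2}(\log d)^{3/4}+v\sqrt t+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big\}.$$

**Fact B.** For $\operatorname{Im}\zeta>0$,
$$\|\mathbb E(\zeta-H)^{-1}-\mathcal G(\zeta)\|\le\frac{v^2\sigma^2}{(\operatorname{Im}\zeta)^5}+C\,\frac{R\sigma^2+R^3\log d}{(\operatorname{Im}\zeta)^4}.$$

The constants are universal. These facts combine the spectrum and resolvent universality theorems of Brailovskaya and van Handel (2024, Section 2.2) with Theorems 2.1 and 2.8 of Bandeira, Boedihardjo and van Handel (2023). The lower bound on $\lambda_1(H)$, which we need only for Theorem 3.1(c), also uses the two-sided spectral bound of Bandeira et al. (2024).

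For real $z>\lambda_{\max}(H_{\rm free})$, we have the standard Dyson equation
$$\mathcal G(z)^{-1}=z-H_0-S(\mathcal G(z)).\tag{5.2}$$
It follows by taking a Schur complement at the vacuum, since the words that end in a given letter span a copy of the Fock space.

To apply these results, define
$$y_j=1+\theta w_j,\qquad q_j=\frac{\theta w_j}{y_j},\qquad D=(K-1)\theta\|w\|_1,\qquad a=\sqrt{D/N},\qquad\beta=\frac{K-2}{K-1}.$$
Then $y^{-1}+q=I$, $D\ge k/\log N$, $a\le\varepsilon_N$, and
$$\kappa\hat{\mathbf T}\kappa/\tau_w=a^{-1}q^{1/2}\hat{\mathbf T}q^{1/2}.$$
From now on,
$$Z=a^{-1}q^{1/2}(\tilde{\mathbf T}-\mathbf T_k)q^{1/2},\qquad Q=q^{1/2}(I+\beta\mathbf T_k)q^{1/2},\qquad H=(q-Q)+Z.$$
Proposition 2.1 gives $q/(K-1)\preceq Q\preceq(K-1)q$. For a sequence $\gamma$, put
$$\mu(\gamma)=\frac{\sum_j\gamma_jq_j}{\theta\|w\|_1},$$
so that $\mu(y)=1$. The next lemma explains why the threshold is distribution-free: to leading order, the unknown mixture enters $S$ only through the low-rank part of $Q$.

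**Lemma 5.2.** *If $0\le\gamma_j\le\log N$ for all $j$, then*
$$(\mu(\gamma)-\varepsilon_N)Q\preceq S(\gamma)\preceq(\mu(\gamma)+\varepsilon_N)Q.$$
*For every unit vector $x$, we have $S(xx^\top)\preceq\varepsilon_NQ$. Moreover, $\sigma\le C$, $v\le\varepsilon_N$ and $R\le\varepsilon_N$.*

*Proof.* Let $\xi^l=(q_j^{1/2}\varphi_j(U^l))_{j<k}$. Let $Y$ have off-diagonal blocks $\xi^l\xi^{l'\top}$ and zero diagonal blocks. Then $Z=(ND)^{-1/2}\sum_i(Y_i-\mathbb EY)$, and
$$D\,S(\gamma)=\mathbb E[Y\gamma Y]-(\mathbb EY)\gamma(\mathbb EY).$$
The $(l,l')$ block of $Y\gamma Y$ is $\sum_{n\notin\{l,l'\}}(\xi^{n\top}\gamma\xi^n)\,\xi^l\xi^{l'\top}$, where
$$\xi^{n\top}\gamma\xi^n=\theta\|w\|_1\mu(\gamma)+f(U^n),\qquad f(x)=\sum_{j\ge1}\gamma_jq_j\cos(2\pi jx).$$
The sum over $n$ has $K-1$ terms if $l=l'$ and $K-2$ terms otherwise. Hence the constant part contributes exactly $D\mu(\gamma)Q$ to $\mathbb E[Y\gamma Y]$.

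We have $|\mathbb E[f(U^n)\mid\Theta]|\le\|f\|/\alpha\le C\sqrt k\log N$. By conditional independence and the Cauchy–Schwarz inequality, the contribution of $f$ lies between $\pm C\sqrt k\log N\cdot q$. Also $0\preceq(\mathbb EY)\gamma(\mathbb EY)\preceq C\log N\cdot q$. Dividing by $D$ proves the first claim.

The pair densities are at most $1/\alpha$, and the products $\varphi_j(x)\varphi_{j'}(x')$ are orthonormal. Therefore
$$\mathbb E(\operatorname{tr}\Gamma Z)^2\le(C/D)\|q^{1/2}\Gamma q^{1/2}\|^2_{HS}$$
for every real matrix $\Gamma$. This gives $v^2\le C/D$ and $S(xx^\top)\preceq(C/D)q$. Next, $\sigma^2\le C$ because $\mu(1)\le\mu(y)=1$. Finally, $\|Y\|\le Ck$ gives $R\le C\sqrt{k\log N/N}$. ∎

**Lemma 5.3.** *We have $\lambda_{\max}(H_{\rm free})\le1+\varepsilon_N$. For $z\in[1+\eta/4,1+3\eta]$,*
$$(1-o(1))\,y\preceq\mathcal G(z)\preceq y.$$

*Proof.* The upper bounds use the inequality behind the formula of Lehner (1999). Let $\ell=\sum_iA_i\otimes\ell_i$, and let $\Pi$ be the projection onto $\Omega^\perp$, so that $\Pi\ell=\ell$. Expanding $O^*O\succeq0$ for $O=y^{-1/2}\otimes\Pi-y^{1/2}\ell$ gives
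$$\ell+\ell^*\preceq y^{-1}\otimes\Pi+S(y)\otimes1.$$
By Lemma 5.2, $(q-Q)+y^{-1}+S(y)\preceq(1+\varepsilon_N)I$. Hence
$$z-H_{\rm free}\succeq(z-1-\varepsilon_N)+y^{-1}\otimes(1-\Pi).$$
This proves the bound on $\lambda_{\max}$. Inverting and compressing to the vacuum gives $\mathcal G(z)\preceq y$.

For the lower bound, write $z=1+e$ and $\mathcal G=\mathcal G(z)$. Let $t$ be the smallest number in $[0,1]$ for which $S(\mathcal G)\succeq(1-t)Q$. By (5.2),
$$\mathcal G\succeq(z-q+tQ)^{-1}.\tag{5.3}$$
Let $\gamma=(z-q+tq)^{-1}$. Both $\gamma$ and the right side of (5.3) have norm at most $1+\theta$, and their difference has rank at most $KM$. Since $S$ preserves order, Lemma 5.2 gives $S(\mathcal G)\succeq(\mu(\gamma)-\varepsilon_N)Q$. By minimality of $t$, either $t=0$ or $1-t\ge\mu(\gamma)-\varepsilon_N$.

Under the probability weights $w_j/\|w\|_1$, the mean of $\theta w_j$ is $1$ and the mean of $y_j$ is $2$. Jensen's inequality therefore gives
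$$\mu(\gamma)=\sum_j\frac{w_j}{\|w\|_1}\cdot\frac1{1+ey_j+t\theta w_j}\ge\frac1{1+2e+t}.$$
In either case, $t^2\le2e+\varepsilon_N\le7\eta$. Returning to (5.3),
$$\mathcal G^{-1}\preceq y^{-1}\big(1+ey+(K-1)t\theta w\big)\preceq(1+C\theta\sqrt\eta)\,y^{-1}.$$
The result follows since $\theta\sqrt\eta\le(\log N)^{-1/2}$. ∎

**Lemma 5.4.** *With probability at least $1-N^{-6}$, we have $\lambda_1(H)\le1+\varepsilon_N$. Let $z\in[1+\eta/4,1+3\eta]$, and let $\mathcal V$ be a deterministic subspace of dimension at most $K/\alpha$. Then, with probability tending to one,*
$$x^\top(z-H)^{-1}x=(1+o(1))\,x^\top yx\quad\text{uniformly over }x\in\mathcal V.$$

*Proof.* The first claim follows from Fact A with $t=(\log N)^2$ and Lemmas 5.2 and 5.3.

Put $\iota=(\log N)^{-10}$ and $\zeta=z+\mathrm i\iota$. On the event of the first claim, replacing $z$ by $\zeta$ changes both $(z-H)^{-1}$ and $\mathcal G(z)$ by $O(\iota/\eta^2)=o(1)$. By Fact B, the mean of $G=(\zeta-H)^{-1}$ is within $\varepsilon_N$ of $\mathcal G(\zeta)$.

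Let $Z_i$ be the $i$-th summand of $Z$, and let $G_i$ be the resolvent with this summand removed. Then $G_i$ is independent of $Z_i$, and
$$G-G_i=G_iZ_iG_i+G_iZ_iGZ_iG_i.$$
For unit vectors $x,x'$, the Efron–Stein inequality gives
$$\operatorname{Var}(x^\top Gx')\le\sum_i\mathbb E|x^\top(G-G_i)x'|^2\le C(v^2\iota^{-4}+R^2\sigma^2\iota^{-6})\le\varepsilon_N.$$
Apply Chebyshev's inequality to the entries of $G$ in an orthonormal basis of $\mathcal V$. The result follows from Lemma 5.3 and $y\succeq I$. ∎

### Proofs of the theorems

**Proof of Theorem 3.1.** Write $\mathbf T=V\Sigma V^*$, where $\Sigma$ is invertible and the columns of $V$ are an orthonormal basis of the range of $\mathbf T$. With $E$ as in Lemma 5.1, put
$$\Xi_0=q^{1/2}J^*V,\qquad \Xi=q^{1/2}(J+E)^*V,\qquad B=(a^{-1}+\beta)\,\Xi\Sigma\Xi^\top.$$
We have $Z=H+\beta\,\Xi_0\Sigma\Xi_0^\top$, $\|\Xi-\Xi_0\|\le\varepsilon_N$ and $a^{-1}\le\sqrt{N\log N/k}$. Lemma 5.1 therefore gives
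$$\|\kappa\hat{\mathbf T}\kappa/\tau_w-(H+B)\|\le\varepsilon_N.\tag{5.4}$$

*(a)* By Proposition 2.1, $B$ has at most $M$ positive eigenvalues. By Weyl's inequality and Lemma 5.4, with probability at least $1-2N^{-6}$,
$$\lambda_{M+1}(\kappa\hat{\mathbf T}\kappa)/\tau_w\le1+\varepsilon_N<1+\eta/2.\tag{5.5}$$

*(b)* By (5.4), $\widehat M_w$ lies between the numbers of eigenvalues of $H+B$ above $1+3\eta$ and above $1+\eta/4$. Let $z$ be either of these two values, and let $G=(z-H)^{-1}$. With high probability $G\succ0$ and $\|G\|\le8/\eta$.

We reduce to a matrix of bounded size, as is usual for low-rank perturbations (Benaych-Georges and Nadakuditi, 2011). By Sylvester's law of inertia, the number of eigenvalues of $H+B$ above $z$ equals the number of eigenvalues of $G^{1/2}BG^{1/2}$ above one. The nonzero eigenvalues of the latter matrix are those of
$$(a^{-1}+\beta)\,\Gamma^{1/2}\Sigma\Gamma^{1/2},\qquad\Gamma=\Xi^\top G\,\Xi.$$

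Let $\Gamma_0=\Xi_0^\top y\,\Xi_0=\theta V^*wV$. The assumption on $\nu$ gives $\Gamma_0\succeq I/\log N$. We also have $\|\Gamma-\Xi_0^\top G\,\Xi_0\|\le\varepsilon_N$. Lemma 5.4, applied to the range of $\Xi_0$, now shows that
$$(1-o(1))\Gamma_0\preceq\Gamma\preceq(1+o(1))\Gamma_0$$
with probability tending to one. By Ostrowski's theorem, the eigenvalues in question are $1+o(1)$ times those of $a^{-1}\Gamma_0^{1/2}\Sigma\Gamma_0^{1/2}$. These are the nonzero eigenvalues of $(\theta/a)\,w^{1/2}\mathbf Tw^{1/2}$. Since $\theta/a=\sqrt{N/(K-1)}/\|w\|_2$, the positive ones are the positive numbers $\Lambda_j(P,w)$. This proves (b).

*(c)* The upper bound is (5.5). For the lower bound, let $Z'$ be the compression of $Z$ to the frequencies $j\ge1$, and let $S'$ be its covariance map. The variables are now independent and these cosines have mean zero. Hence $S'(\gamma)=\mu'(\gamma)q$ exactly, where $\mu'$ omits the term $j=0$ from $\mu$.

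The compressed free resolvent of $Z'$ is therefore a diagonal sequence $\gamma$, common to the $K$ blocks. This holds for large $z$ by iterating (5.2), and for every $z>\lambda_{\max}(Z'_{\rm free})$ by analytic continuation. Consider such a $z\le2\sigma+1$, and write $x=\mu'(\gamma)>0$. Equation (5.2) reads
$$x=\sum_{1\le j<k}\frac{w_j}{\|w\|_1}\cdot\frac1{zy_j-x\theta w_j},$$
with positive denominators. In particular $x<z/q_1\le C\sqrt{\log N}$, since admissibility gives $w_1^2\ge1/(2\log N)$. The sum of the denominators, weighted by $w_j/\|w\|_1$, is thus within $\varepsilon_N$ of $2z-x$. The Cauchy–Schwarz inequality gives
$$1-\varepsilon_N\le x(2z-x)\le z^2.$$
Since $\|Z'_{\rm free}\|\le2\sigma$, we may let $z$ decrease to $\lambda_{\max}(Z'_{\rm free})$. By Fact A, with probability tending to one, $\lambda_1(Z')\ge1-\varepsilon_N$ and $\|H\|\le C$.

When $M=1$, the range of $\mathbf T$ consists of the constants in each coordinate. So $\Xi_0^\top$ annihilates a top unit eigenvector of $Z'$, padded with zeros. Also $\Xi^\top\Xi\succeq I/3$, because $q_0\ge1/2$. Projecting this eigenvector onto $\ker\Xi^\top$ moves it by at most $\varepsilon_N$. We obtain a unit vector $u$ with $Bu=0$ and $u^\top Hu\ge1-\varepsilon_N$.

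The matrix $B$ has an eigenvalue of at least $1/(3a)$, whose eigenvector is orthogonal to $u$. Compressing $H+B$ to the span of these two vectors gives $\lambda_2(H+B)\ge1-\varepsilon_N-Ca$. Now apply (5.4). ∎

The lower bounds rest on the following construction. Fix an integer $r\in[2,1/\alpha]$ and give $\{1,\dots,r\}$ the uniform distribution. Choose orthonormal mean-zero functions $e_1,\dots,e_{r-1}$ on this set, such that $e_{r-1}=\sqrt{r/2}\,(\mathbf 1_{\{r-1\}}-\mathbf 1_{\{r\}})$ and the others are constant on $\{r-1,r\}$.

Let $p$ be a probability vector supported on $\{r-1,\dots,N\}$. For signs $\epsilon_{lj}$ and numbers $\delta,\rho>0$, put
$$u^l=\sum_j\epsilon_{lj}\sqrt{p_j}\,\varphi_j,\qquad g^l_m=1+\delta\sum_{i=1}^{r-2}e_i(m)\varphi_i+\sqrt\rho\,e_{r-1}(m)u^l.$$
Call $u=(u^1,\dots,u^K)$ *good* if $\max_l\|u^l\|_\infty\le\log N$. Independent fair signs give a good $u$ with probability tending to one, by Hoeffding's inequality on a grid of $N^2$ points.

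If $\delta$ is small, $\rho(\log N)^2\to0$ and $u$ is good, the $g_m^l$ are linearly independent densities for each $l$. Their equal mixture $P_u$ lies in $\mathcal P$, has $r$ components and uniform marginals, and satisfies
$$T^{ll'}=\varphi_0\otimes\varphi_0+\delta^2\sum_{i=1}^{r-2}\varphi_i\otimes\varphi_i+\rho\,u^l\otimes u^{l'}.\tag{5.6}$$
Setting $\rho=0$ merges the last two components. This gives a fixed $P_0\in\mathcal P$ with $r-1$ components. If $w$ is generated by a shape as in (3.3), then (5.6) gives, for large $N$,
$$\Lambda_r(P_u,w)=\sqrt{(K-1)N}\,\rho\,\frac{\langle w,p\rangle}{\|w\|_2},\qquad\nu(P_u,w)\ge\langle w,p\rangle.\tag{5.7}$$

**Lemma 5.5.** *Fix $0<c<1$ and $b<\infty$. For every sufficiently small $\delta>0$, the following holds. If*
$$(K-1)N\rho^2\|p\|_2^2\le c^2,\qquad\|p\|_\infty\le b\|p\|_2^2,\qquad\rho(\log N)^2\to0,$$
*then $\max\{P_0(\widetilde M\ne r-1),\ \max_{u\text{ good}}P_u(\widetilde M\ne r)\}$ is bounded away from zero, uniformly over estimators and large $N$.*

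*Proof.* Let $f_0$ and $f_u$ be the densities of $P_0$ and $P_u$. Let $g$ be the one-dimensional density of the merged component. Then
$$f_u-f_0=\frac2r\sum_A(\rho r/2)^{|A|/2}\prod_{l\in A}u^l(x_l)\prod_{l\notin A}g(x_l),$$
where $A$ ranges over the nonempty subsets of $\{1,\dots,K\}$ of even size. Sets of size two have coefficient $\rho$, and larger sets have coefficient $O(\rho^2)$.

Let $u,u'$ be independent draws with fair signs, and put $\chi=\int(f_u-f_0)(f_{u'}-f_0)/f_0$. The term of $\chi$ indexed by $(A,A')$ is a multiple of
$$\int\Psi\prod_{l\in A}u^l\prod_{l\in A'}u'^l,\qquad\Psi=f_0^{-1}\prod_{l\notin A}g(x_l)\prod_{l\notin A'}g(x_l).$$
Expand functions on $[0,1]^K$ in the products $\prod_l\cos(\pi i_lx_l)$. The sum of the absolute coefficients is a Banach algebra norm. In this norm $g-1$ and $f_0-1$ are $O(\delta)$, and hence so is $\Psi-1$.

Take the terms with $|A|=|A'|=2$ and replace $\Psi$ by $1$. They vanish unless $A=A'$, since each $u^l$ has integral zero. With $O_l=\langle u^l,u'^l\rangle$, their sum is
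$$\rho^2\sum_{l<l'}O_lO_{l'}\le\rho^2\,\frac{K-1}{2K}\Big(\sum_lO_l\Big)^2.$$
The variable $\sum_lO_l$ is sub-Gaussian with variance proxy $K\|p\|_2^2$.

After expanding $\Psi$, the remaining terms have deterministic coefficients with absolute sum at most $C\rho^2(\delta+\rho)$. Each term is a product of $K$ one-dimensional integrals, all bounded by one in absolute value. At least two of these integrals have the form $\langle u^l,\psi\rangle$, where $\|\psi\|\le1$ and $\psi$ is independent of $u$. Each such integral is sub-Gaussian with variance proxy $\|p\|_\infty$. Bounding the product by the mean of two squares gives
$$\chi\le\rho^2\,\frac{K-1}{2K}\Big(\sum_lO_l\Big)^2+C\rho^2(\delta+\rho)\,\Upsilon,$$
where $\Upsilon$ is a deterministic convex combination of squares of such variables.

A sub-Gaussian variable $Y$ with variance proxy $v_0$ satisfies $\mathbb Ee^{tY^2}\le(1-2tv_0)^{-1/2}$ for $0\le2tv_0<1$. Apply Hölder's inequality to $\mathbb Ee^{N\chi}$ with exponents $1/c$ and $1/(1-c)$, and apply Jensen's inequality to $\Upsilon$. In the first factor, $2tv_0\le c$. In the second, $2tv_0\le Cb(\delta+\rho)/(1-c)$, which is at most $1/2$ for small $\delta$ and large $N$. Thus $\mathbb Ee^{N\chi}$ is bounded.

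Let $\bar P$ be the average of $P_u^{\otimes N}$ over good $u$. Its likelihood ratio with respect to $P_0^{\otimes N}$ has second moment
$$\mathbb E[(1+\chi)^N\mid u,u'\text{ good}]\le(1+o(1))\,\mathbb Ee^{N\chi}\le C_1.$$
Suppose an estimator has maximal error $e\le1/2$. The Cauchy–Schwarz inequality gives $1/2\le\bar P(\widetilde M=r)\le\sqrt{C_1e}$. Hence $e\ge1/(4C_1)$. ∎

**Proof of Theorem 3.2.** The bound on overestimation follows from Theorem 3.1(a) and $|\mathcal W_N|\le N^2$. For a fixed $P$, take flat profiles in $\mathcal W_N$. Their lengths tend to infinity, so $\nu\to1$ and $\Lambda_M\to\infty$. Theorem 3.1(b) then gives consistency.

*(a)* The profile $w$ has length $k\asymp1/h$ and satisfies $\|w\|_2^2\asymp k$. Let $b=\lceil k/n_0\rceil$. On each block of length $b$, replace $w$ by its first value in that block, rounded up to a multiple of $1/n_0$. For large $N$, the result $w'$ lies in $\mathcal W_N$. It satisfies $w'\ge w$ and
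$$\|w'\|_2^2\le\|w\|_2^2+4b=(1+o(1))\|w\|_2^2.$$
Hence $\nu(P,w')\ge\nu(P,w)$. By Ostrowski's theorem, $\Lambda_M(P,w')\ge(1-o(1))c$ on $\mathcal P_N(c)$. Theorem 3.1(b) gives $\widehat M\ge\widehat M_{w'}\ge M$ with probability tending to one, uniformly over the class.

*(b)* Take $p_j$ proportional to $w_j$ for $j\ge r-1$. Then $\|p\|_\infty/\|p\|_2^2$ is bounded. Also $\langle w,p\rangle=(1+o(1))\|w\|_2\|p\|_2$, and this quantity has a positive limit.

Choose $\rho$ so that the first expression in (5.7) equals $c$. Then $\rho\asymp(Nh)^{-1/2}$ and $(K-1)N\rho^2\|p\|_2^2\to c^2$. For large $N$, every good $P_u$ lies in $\mathcal P_N(c)$. So does $P_0$, because $\Lambda_{r-1}(P_0,w)\to\infty$ and $\nu(P_0,w)\to1$. Apply Lemma 5.5 with a constant between $c$ and $1$. ∎

**Proof of Theorem 3.3.** Direct integration gives
$$\int\omega_s=\frac{2s}{2s+1},\qquad\int\omega_s^2=\frac{8s^2}{(2s+1)(4s+1)},\qquad\frac{\int t^{2s}\omega_s}{\int\omega_s}=\frac1{4s+1}.\tag{5.8}$$
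The definitions (1.2) and (1.3) are equivalent to
$$(\rho^*)^2=(4s+1)L^2(h^*)^{2s},\qquad(K-1)N(\rho^*)^2\,\pi h^*=\frac{4s+1}{4s+2}.\tag{5.9}$$
Since $s\ge1$, the bandwidth $h^*$ satisfies (3.3) for large $N$.

*(a)* Let $w_j=\omega_s(\pi jh^*)$ and $P\in\mathcal S(s,L,c\rho^*)$. Each $T^{ll'}$ has rank $M$, so its range is the span of $g_1^l,\dots,g^l_M$. A unit vector $f$ in this span equals $T^{ll'}f'$ for some $f'$ with $\|f'\|\le1/\rho^*$. By (2.1) and (5.9),
$$\langle f,wf\rangle\ge1-(h^*)^{2s}\sum_j(\pi j)^{2s}\langle f,\varphi_j\rangle^2\ge1-\frac{(h^*)^{2s}L^2}{(\rho^*)^2}=\frac{4s}{4s+1}.$$
It follows that $\nu(P,w)\ge4s/(4s+1)$ and $\sigma_M(w^{1/2}T^{ll'}w^{1/2})\ge c\rho^*\cdot4s/(4s+1)$. We also have $\|w\|_2^2=(\pi h^*)^{-1}\int\omega_s^2+O(1)$. Proposition 2.2, together with (5.8) and (5.9), gives
$$\Lambda_M(P,w)^2\ge(1-o(1))\,c^2\cdot\frac{4s+1}{4s+2}\cdot\frac{16s^2}{(4s+1)^2}\cdot\frac{(2s+1)(4s+1)}{8s^2}=(1-o(1))\,c^2.$$
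Theorem 3.2(a) now proves the claim for $\widehat M$.

For this profile, $\theta=(4s+1)/(4s)+O(h^*)$. So the filter and threshold in (3.1) agree with $\widehat{\mathcal K}_s(\pi jh^*)$ and $\tau^*$ up to factors $1+O(h^*)$, uniformly in $j$. By Ostrowski's theorem, $\widehat M_{s,L}$ lies between the versions of $\widehat M_w$ that use $2\eta$ and $\eta/2$. By Theorem 3.1, both equal $M$ with probability tending to one, uniformly over the class.

*(b)* Take $\rho=c\rho^*$. For a constant $d>0$, take $p_j$ proportional to $\omega_s(d\pi jh^*)$ for $j\ge r-1$. Riemann sums, with (5.8) and (5.9), give
$$\rho^2\sum_j(\pi j)^{2s}p_j\to c^2d^{-2s}L^2,\qquad(K-1)N\rho^2\|p\|_2^2\to c^2d.\tag{5.10}$$
Let $d=1$. By (5.6), the Sobolev sum in (2.1) for $P_u$ tends to $c^2L^2+\delta^4\sum_{i\le r-2}(\pi i)^{2s}$, which is less than $L^2$ for small $\delta$. Also $\sigma_r(T^{ll'})=\rho$ for large $N$. Hence $P_0$ and all good $P_u$ lie in $\mathcal S(s,L,c\rho^*)$ for large $N$. Lemma 5.5 applies with a constant between $c$ and $1$.

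*(c)* Use the same construction with $r=2$, $c>1$ and $d=c^{2/s}$, and let $P_N=P_u$ for any good $u$. By (5.10), $P_N\in\mathcal S(s,L,c\rho^*)$ for large $N$. By (5.7), $\nu(P_N,w)$ stays bounded away from zero, and
$$\Lambda_2(P_N,w)\to c\sqrt d\;\frac{\int\omega(t)\,\omega_s(dt)\,\mathrm dt}{\big(\int\omega(t)^2\,\mathrm dt\int\omega_s(dt)^2\,\mathrm dt\big)^{1/2}}.$$
As $c\downarrow1$, this limit tends to the cosine of the angle between $\omega$ and $\omega_s$ in $L^2(0,\infty)$. Both functions have limit one at the origin and they are not equal almost everywhere, so they are not proportional. The cosine is therefore less than one. Choose $c>1$ for which the limit is less than one, and apply Theorem 3.1(b). ∎

## References

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37, 3099–3132.

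Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 1643–1697.

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* 234, 419–487.

Bandeira, A. S., Cipolloni, G., Schröder, D. and van Handel, R. (2024). Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453.

Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227, 494–521.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34, 1734–1838.

Chhor, J., Klopp, O. and Tsybakov, A. B. (2024). Generalized multi-view model: adaptive density estimation under low-rank constraints. arXiv preprint.

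Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* 35, 667–679.

Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Statist.* 31, 201–224.

Ji, P. and Nussbaum, M. (2012). Sharp adaptive nonparametric testing for Sobolev ellipsoids. arXiv:1210.8162.

Kasahara, H. and Shimotsu, K. (2014). Non-parametric identification and estimation of the number of components in multivariate mixtures. *J. R. Stat. Soc. Ser. B* 76, 97–111.

Kwon, C. and Mbakop, E. (2021). Estimation of the number of components of nonparametric multivariate finite mixture models. *Ann. Statist.* 49, 2178–2205. arXiv:1908.03656.

Lehéricy, L. (2019). Consistent order estimation for nonparametric hidden Markov models. *Bernoulli* 25, 464–498.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121, 453–486.

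Mergny, P., Ko, J. and Krzakala, F. (2024). Spectral phase transition and optimal PCA in block-structured spiked models. *Proc. ICML*.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46, 2416–2451.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16, 120–133.

Sgouritsa, E., Janzing, D., Peters, J. and Schölkopf, B. (2013). Identifying finite mixtures of nonparametric product distributions and causal inference of confounders. arXiv:1309.6860.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* 24, 2477–2498.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

Zhang, Y. and Mondelli, M. (2024). Matrix denoising with doubly heteroscedastic noise: fundamental limits and optimal spectral methods. arXiv:2405.13912.
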